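\documentclass[pra,aps,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,tikz,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}[1]{\left\|#1\right\|}
\newcommand{\supa}{\operatorname{sup}_{\alpha}}
\newcommand{\gt}{\gamma^{(2)}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Comparing Quantum Relative Lorenz Curves with One Separating Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Buscemi and Gour showed that the ordering of quantum relative Lorenz curves is characterized by each of three families of inequalities: for trace norms, for Hilbert $\alpha$-divergences, and for hypothesis testing relative entropies. We give a short proof of their theorem in its full generality, namely, for arbitrary pairs of finite-dimensional density matrices. A Hilbert $\alpha$-divergence records the slope of a tangent to the testing region, drawn from a point on the extended diagonal. Consequently, when one testing region fails to contain another, a single separating line exhibits a violated inequality in all three families. We then recover the criterion for Gibbs-preserving transitions within two energy levels at non-zero temperature.
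\end{abstract}

\maketitle

\section{Introduction}

A Lorenz curve~\cite{Lorenz} turns the comparison of probability distributions into the comparison of plane figures. With the uniform distribution as a reference, the resulting order is majorization~\cite{MOA}; with a Gibbs distribution, it is thermomajorization~\cite{HO}. Both are instances of Blackwell's comparison of experiments~\cite{Blackwell}. As Renes emphasized~\cite{Renes}, the curve is in each case the boundary of the region of probabilities attainable in a binary hypothesis test.

Buscemi and Gour~\cite{BG} carried this picture over to pairs of quantum states. Their main theorem (Theorem~2 of Ref.~\cite{BG}) expresses the inclusion of two testing regions in three ways: through trace norms, through a new family of Hilbert $\alpha$-divergences, and through the hypothesis testing relative entropy. Their proof takes five lemmas. The first relates inclusion to trace norms by convex separation, and the other four translate the remaining conditions into trace norms. For the Hilbert divergences, this requires an implicit variational formula, the monotonicity of an auxiliary function, and a continuity argument in $\alpha$. For the hypothesis testing relative entropy, it requires strong duality of semidefinite programming and a study of the optimizers.

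The last of these steps is known to be avoidable, because the optimal testing error traces out the boundary of the region. This is the viewpoint of Renes~\cite{Renes} in the classical case and of Gour~\cite[Appendix~F]{Gour} in the quantum case; see also Ref.~\cite{RLD} for related conversion formulas. For the Hilbert divergences, whose role is also recalled in Ref.~\cite{Gour}, we know of no earlier proof that avoids the passage through trace norms.

In this paper we prove the whole theorem without expressing any of the three families in terms of another. The point is that the Hilbert divergences, too, can be read directly off the testing region: they measure the slopes of its tangents from points $(z,z)$ with $z\notin[0,1]$. If inclusion fails, we separate one point from the region by one line. The slope of the line gives a violated trace-norm inequality, its intersection with the diagonal gives a violated Hilbert inequality, and the height of the point gives a violated hypothesis testing inequality.

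Two ingredients already appear in Ref.~\cite{BG}: convex separation, used there for the trace norm, and the affine change of test in Lemma~\ref{lem:slopes} below, used there to establish basic properties of the divergences. What we add is the observation that together they prove the entire theorem. Sections~\ref{sec:regions} and~\ref{sec:slopes} write each quantity in the coordinates of the testing region, and Section~\ref{sec:main} completes the proof. No result of Ref.~\cite{BG} is assumed. Section~\ref{sec:appl} contains an application, on which the proof does not depend.

\section{Testing regions and Lorenz curves}\label{sec:regions}

All Hilbert spaces are finite-dimensional, and a \emph{test} is an operator $E$ with $0\le E\le\id$. We follow the definitions and notation of Ref.~\cite{BG}.

\begin{definition}
The \emph{testing region} of a pair of density matrices is
\[
\T(\rho_1,\rho_2)=\big\{(\Tr[E\rho_2],\Tr[E\rho_1]):0\le E\le\id\big\},
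\]
and its upper boundary is the \emph{quantum relative Lorenz curve}. The \emph{relative majorization} $(\rho_1,\rho_2)\succ(\rho_1',\rho_2')$ means that $\T(\rho_1,\rho_2)\supseteq\T(\rho_1',\rho_2')$.
\end{definition}

We abbreviate the two regions to $\T$ and $\T'$, and denote the coordinates by $(x,y)$. Being a linear image of the set of tests, a testing region is a compact convex subset of $[0,1]^2$. It contains $(z,z)$ for all $z\in[0,1]$, as one sees from $E=z\id$. It is also invariant under
\[
R(x,y)=(1-x,1-y),
\]
as one sees from $E\mapsto\id-E$. In particular, $R$ maps the upper boundary onto the lower one, so that inclusion of regions is the same as pointwise ordering of Lorenz curves.

The \emph{hypothesis testing relative entropy} is defined, for $\epsilon\in[0,1]$, as $D_H^\epsilon=-\log_2 Q^\epsilon$, where $-\log_2 0=+\infty$ and
\begin{equation}\label{eq:Q}
Q^\epsilon(\rho_1\|\rho_2)=\min\{x:(x,y)\in\T,\ y\ge1-\epsilon\}.
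\end{equation}

For the trace norm we use the standard identity $\N{X}_1=\max_E\Tr[(2E-\id)X]$, where $X$ is Hermitian and $E$ runs over tests~\cite{Helstrom}. (In an eigenbasis of $X$, the diagonal entries of $2E-\id$ lie in $[-1,1]$, and they can be chosen to be the signs of the eigenvalues.) With $X=\rho_1-t\rho_2$, it reads
\begin{equation}\label{eq:norm}
\N{\rho_1-t\rho_2}_1=t-1+2\max_{(x,y)\in\T}(y-tx).
\end{equation}

\section{Hilbert $\alpha$-divergences as slopes}\label{sec:slopes}

For $\alpha>1$, the \emph{Hilbert $\alpha$-divergence} $H_\alpha$ is defined by
\begin{align*}
\supa(\rho/\sigma)&=\max_{\alpha^{-1}\id\le F\le\id}\frac{\Tr[F\rho]}{\Tr[F\sigma]},\\
H_\alpha(\rho\|\sigma)&=\frac{\alpha}{\alpha-1}\log_2\supa(\rho/\sigma),
\end{align*}
and $H_1$ is its limit as $\alpha\to1$.

\begin{lemma}\label{lem:slopes}
Let $s>0$ and $\alpha=1+1/s$. Then
\begin{align}
\supa(\rho_1/\rho_2)&=\max_{(x,y)\in\T}\frac{y+s}{x+s},\label{eq:left}\\
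\supa(\rho_2/\rho_1)&=\max_{(x,y)\in\T}\frac{1+s-x}{1+s-y}.\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
As $E$ runs over all tests, $F=(E+s\id)/(1+s)$ runs over all operators with $\alpha^{-1}\id\le F\le\id$. Substituting this $F$ gives Eq.~\eqref{eq:left}. The same substitution with $\id-E$ in place of $E$ gives Eq.~\eqref{eq:right}.
\end{proof}

Thus Eq.~\eqref{eq:left} is the largest slope of a line joining $(-s,-s)$ to $\T$, while Eq.~\eqref{eq:right} is the reciprocal of the smallest slope of a line joining $(1+s,1+s)$ to $\T$.

\begin{remark}\label{rem:limit}
The lemma also shows that the limit $H_1$ exists. Put $\delta=\max_{\T}(y-x)=\frac12\N{\rho_1-\rho_2}_1$. The ratio in Eq.~\eqref{eq:left} is $1+(y-x)/(x+s)$, so
\[
1+\frac{\delta}{1+s}\le\supa(\rho_1/\rho_2)\le1+\frac{\delta}{s}.
\]
Since $\alpha/(\alpha-1)=1+s$, letting $s\to\infty$ gives $H_1(\rho_1\|\rho_2)=\delta/\ln2$, the value found in Ref.~\cite{BG}.
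\end{remark}

\section{Three sets of inequalities from one line}\label{sec:main}

We can now prove the main theorem. No assumption is made on the ranks, supports, or commutativity of the states.

\begin{theorem}[Buscemi--Gour]\label{thm:main}
Let $\rho_1,\rho_2$ be density matrices on $\mathbb{C}^n$, and let $\rho_1',\rho_2'$ be density matrices on $\mathbb{C}^m$. These four conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item $(\rho_1,\rho_2)\succ(\rho_1',\rho_2')$;
\item $\N{\rho_1-t\rho_2}_1\ge\N{\rho_1'-t\rho_2'}_1$ for every $t\ge0$;
\item $H_\alpha(\rho_1\|\rho_2)\ge H_\alpha(\rho_1'\|\rho_2')$ and $H_\alpha(\rho_2\|\rho_1)\ge H_\alpha(\rho_2'\|\rho_1')$ for every $\alpha\ge1$;
\item $D_H^\epsilon(\rho_1\|\rho_2)\ge D_H^\epsilon(\rho_1'\|\rho_2')$ for every $\epsilon\in[0,1]$.
\end{enumerate}
\end{theorem}

We first put the separating line into a convenient form, shown in Fig.~\ref{fig:line}.

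\begin{lemma}\label{lem:line}
If $\T'\not\subseteq\T$, there are a point $(u,v)\in\T'$ and real numbers $t>0$ and $z\notin[0,1]$ such that
\begin{equation}\label{eq:line}
\begin{aligned}
y-z&<t(x-z)\quad\text{for all }(x,y)\in\T,\\
v-z&>t(u-z).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Take $(u,v)\in\T'\setminus\T$. Since $\T$ is compact and convex, some affine function $f(x,y)=ax+by+c$ is strictly positive on $\T$ and strictly negative at $(u,v)$. By compactness this survives a small change of $a$, so we may assume $a+b\ne0$.

If $a,b\ge0$, then $f(u,v)\ge f(0,0)>0$; if $a,b\le0$, then $f(u,v)\ge f(1,1)>0$. Hence $ab<0$. Replacing $f$ by $f\circ R$ and $(u,v)$ by $R(u,v)$ reverses the signs of $a$ and $b$, so we may assume $a>0>b$.

Set $t=-a/b$ and $z=-c/(a+b)$. Then $f(x,y)=|b|\,[t(x-z)-(y-z)]$, which gives Eq.~\eqref{eq:line}. Finally, $f(z,z)=0$ shows that $(z,z)\notin\T$, so $z\notin[0,1]$.
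\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[scale=3.3]
\draw[gray] (0,0) rectangle (1,1);
\filldraw[fill=gray!20] (0,0)--(0.25,0.55)--(1,1)--(0.75,0.45)--cycle;
\draw[dashed] (-0.47,-0.47)--(1.08,1.08);
\draw[thick] (-0.45,-0.48)--(0.53,1.088) node[right] {slope $t$};
\fill (-0.4,-0.4) circle (0.014) node[below right] {$(z,z)$};
\fill (0.15,0.72) circle (0.014) node[above] {$(u,v)$};
\node at (0.4,0.53) {$\T$};
\node[below right] at (0,0) {$(0,0)$};
\node[below right] at (1,1) {$(1,1)$};
\end{tikzpicture}
\caption{A line separating $(u,v)\in\T'$ from $\T$, in the case $z<0$. Condition (ii) fails at $t$, condition (iii) at $\alpha=1+1/|z|$, and condition (iv) at $\epsilon=1-v$.}
\label{fig:line}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging a set cannot lower a maximum or raise a minimum. Hence, by Eqs.~\eqref{eq:Q}--\eqref{eq:right}, condition (i) implies (ii), (iii), and (iv), the case $\alpha=1$ following in the limit.

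Suppose now that (i) fails, and take $(u,v)$, $t$, and $z$ from Lemma~\ref{lem:line}. Below, $(x,y)$ is an arbitrary point of $\T$. All extrema over $\T$ are attained, so strict inequalities carry over to them.

\emph{Condition (ii) fails.} By Eq.~\eqref{eq:line},
\begin{equation}\label{eq:gap}
y-tx<v-tu.
\end{equation}
Since $(u,v)\in\T'$, Eq.~\eqref{eq:norm} gives $\N{\rho_1-t\rho_2}_1<\N{\rho_1'-t\rho_2'}_1$.

\emph{Condition (iii) fails.} For some $s>0$, either $z=-s$ or $z=1+s$. In these two cases Eq.~\eqref{eq:line} reads, respectively,
\begin{gather*}
\frac{y+s}{x+s}<t<\frac{v+s}{u+s},\\
\frac{1+s-x}{1+s-y}<\frac1t<\frac{1+s-u}{1+s-v}.
\end{gather*}
By Lemma~\ref{lem:slopes}, the first or the second inequality of (iii) is violated at $\alpha=1+1/s$.

\emph{Condition (iv) fails.} Since $t>0$, Eq.~\eqref{eq:gap} shows that $y\ge v$ forces $x>u$. For $\epsilon=1-v$, Eq.~\eqref{eq:Q} then gives $Q^\epsilon(\rho_1\|\rho_2)>u\ge Q^\epsilon(\rho_1'\|\rho_2')$, so that $D_H^\epsilon(\rho_1\|\rho_2)<D_H^\epsilon(\rho_1'\|\rho_2')$.
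\end{proof}

\section{Application to Gibbs-preserving transitions}\label{sec:appl}

The thermodynamic application in Ref.~\cite{BG} concerns transitions within two energy levels, and is derived there from the Alberti--Uhlmann theorem~\cite{AU}. For completeness we give a derivation at non-zero temperature. In place of that theorem, it uses the following consequence of Uhlmann's formula for the fidelity (see Ref.~\cite{Uhlmann} and Lemma~1(b) of Ref.~\cite{CJW}). Two pure states $\proj{\psi_1},\proj{\psi_2}$ can be sent to density matrices $\xi_1,\xi_2$ by one completely positive trace-preserving (CPTP) map if and only if
\begin{equation}\label{eq:fid}
|\langle\psi_1|\psi_2\rangle|\le\big\|\sqrt{\xi_1}\sqrt{\xi_2}\big\|_1.
\end{equation}
The reduction of a qubit pair to a pure pair is taken from Refs.~\cite{HLPS,HJRW}, and the reduction to a $2\times2$ block from Ref.~\cite{BG}.

Let $\gamma>0$ be a Gibbs state on $\mathbb{C}^d$, and let $P$ be a rank-two projector commuting with $\gamma$. Put $p=\Tr[P\gamma]$ and $\gt=P\gamma P/p$. Recall that $D_{\max}(\rho\|\sigma)=\log_2\inf\{\lambda:\rho\le\lambda\sigma\}$.

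\begin{theorem}[Buscemi--Gour]\label{thm:gibbs}
For density matrices $\rho,\sigma$ supported in the range of $P$, these conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item some CPTP map $\Phi$ satisfies $\Phi(\rho)=\sigma$ and $\Phi(\gamma)=\gamma$;
\item $(\rho,\gamma)\succ(\sigma,\gamma)$;
\item $D_{\max}(\rho\|\gt)\ge D_{\max}(\sigma\|\gt)$ and $D_{\max}(\gt\|\rho)\ge D_{\max}(\gt\|\sigma)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~3 of Ref.~\cite{BG} states (iii) with $\gamma$, while its proof uses $\gt$. We use $\gt$ because, for $d>2$, both $D_{\max}(\gamma\|\rho)$ and $D_{\max}(\gamma\|\sigma)$ are infinite.
\end{remark}

\begin{proof}
Let $\mu\le M$ be the eigenvalues of $(\gt)^{-1/2}\rho\,(\gt)^{-1/2}$ on the range of $P$. Condition (iii) says exactly that
\begin{equation}\label{eq:sandwich}
\mu\gt\le\sigma\le M\gt.
\end{equation}

Condition (i) implies (ii), because the adjoint of $\Phi$ sends tests to tests.

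Assume (ii). For $t\ge0$ we have $\N{\rho-t\gamma}_1=\|\rho-tp\gt\|_1+t(1-p)$, and likewise for $\sigma$. Theorem~\ref{thm:main} therefore gives $\|\sigma-\lambda\gt\|_1\le\|\rho-\lambda\gt\|_1$ for all $\lambda\ge0$. The right-hand side equals $1-\mu=\Tr[\sigma-\mu\gt]$ at $\lambda=\mu$, and $M-1=\Tr[M\gt-\sigma]$ at $\lambda=M$. A Hermitian $X$ with $\N{X}_1\le\Tr X$ is positive semidefinite, so Eq.~\eqref{eq:sandwich} follows.

Assume (iii). If $\mu=M$, then $\rho=\sigma=\gt$ and the identity map works. Otherwise there are nonzero vectors $|a\rangle,|b\rangle$ with
\[
\proj{a}=\frac{\rho-\mu\gt}{M-\mu},\qquad
\proj{b}=\frac{M\gt-\rho}{M-\mu}.
\]
Define $A$ and $B$ by the same formulas with $\sigma$ in place of $\rho$. They are positive semidefinite by Eq.~\eqref{eq:sandwich}, their traces are $\langle a|a\rangle$ and $\langle b|b\rangle$, and
\[
A+B=\gt=\proj{a}+\proj{b}.
\]
Square this identity and take the trace. Since $\Tr[A^2]\le\langle a|a\rangle^2$ and $\Tr[B^2]\le\langle b|b\rangle^2$, we obtain
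\[
|\langle a|b\rangle|^2\le\Tr[AB]=\big\|\sqrt A\sqrt B\big\|_2^2\le\big\|\sqrt A\sqrt B\big\|_1^2.
\]
After normalization this is Eq.~\eqref{eq:fid}, so some CPTP map $\mathcal{E}$ on the two-level system sends $\proj{a}$ to $A$ and $\proj{b}$ to $B$. It fixes $\gt$, and it sends $\rho=M\proj{a}+\mu\proj{b}$ to $MA+\mu B=\sigma$. Hence $\Phi(X)=\mathcal{E}(PXP)+(\id-P)X(\id-P)$ satisfies (i).
\end{proof}

\section{Discussion}

The three families in Theorem~\ref{thm:main} describe one plane convex set in three ways. Trace norms label its supporting lines by their slope, Hilbert $\alpha$-divergences label them by their intersection with the diagonal, and hypothesis testing relative entropies label its boundary points by their height. This also explains why condition (iii) involves both orders of the arguments: the part of the diagonal outside the unit square consists of two rays, one for each order.

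Once Eqs.~\eqref{eq:Q}--\eqref{eq:right} are written down, operators play no further role in the proof. It uses only that $\T$ and $\T'$ are compact convex subsets of the unit square, contain its diagonal, and are invariant under $R$. The theorem therefore remains true if the tests on each system are restricted to a compact convex set that contains $0$ and is closed under $E\mapsto\id-E$, provided that the right-hand sides of Eqs.~\eqref{eq:Q}--\eqref{eq:right} are taken as the definitions of the restricted quantities.

\end{document}
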